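\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\cpsidim}{c\text{-}\Psi\text{-}\mathrm{dim}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\title{A Short Proof of the Meta-Characterization of\\ Computable Multiclass PAC Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of \citet{gourdeau2025}: over a finite label space, the computable $\Psi$-dimension characterizes agnostic computable PAC (CPAC) learnability exactly when the family $\Psi$ is a distinguisher.
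We give a short proof whose only external ingredient is Hoeffding's inequality.
We first show that a single union bound turns a computable learner into a computable witness, for any family $\Psi$.
We then read predictors directly off a $k$-witness, and show that one of any $k+1$ blocks of points is predicted perfectly from the other blocks and a little side information.
The proof uses no No-Free-Lunch theorem, no Natarajan dimension, no enlarged hypothesis class, no Sauer-type lemma and no uniform convergence for infinite classes.
\end{abstract}

\section{Introduction}

Learning theory often explains the learnability of a class by the patterns that the class \emph{cannot} realize.
The Computable Probably Approximately Correct (CPAC) framework of \citet{agarwal2020} asks for learners and predictors that are algorithms.
There, it is not enough that missing patterns exist: an algorithm, called a \emph{witness}, must be able to name them.
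For binary labels, a class is agnostically CPAC learnable precisely when it has a computable witness \citep{sterkenburg2022,dellerose2023}.

With more than two labels there are many notions of a pattern.
Following \citet{bendavid1995}, each family $\Psi$ of maps from the labels to $\{0,1,*\}$ gives one, and $\Psi$ is called a \emph{distinguisher} if it separates every two labels.
\citet{gourdeau2025} attached a computable dimension to each family.
Their main theorem is a \emph{meta-characterization} for finite label spaces: this dimension characterizes CPAC learnability if and only if $\Psi$ is a distinguisher.

Their proof, the only one we know of, runs as follows.
For necessity, a computable No-Free-Lunch lemma gives a witness for the Natarajan dimension.
That witness is used to embed the class in a larger one with computable projections, the projections are counted with the Sauer-type lemma of \citet{natarajan1989}, and the count gives a witness for $\Psi$.
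For sufficiency, a second embedding gives a larger class of finite $\Psi$-dimension with a computable empirical risk minimizer (ERM).
That this ERM generalizes is imported from the non-computable theory of \citet{bendavid1995}.

In this work we pass directly between learners and witnesses.
For necessity (Section~\ref{sec:necessary}), we note that a learner run on samples of a fixed size from $n$ points has only polynomially many outputs.
Some bit string is therefore far from all of them, and that string is the witness.
For sufficiency (Section~\ref{sec:sufficient}), we predict the first label to which the witness does not object.
A mistake then produces a point at which \emph{two} labels are acceptable, and a $k$-witness tolerates at most $k$ such points together.
So among $k+1$ blocks of the sample, one is predicted without a mistake, and union bounds over finite sets finish the argument.

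The classical results behind the original proof are thus neither cited nor proved again.
We obtain the theorem at full strength, for arbitrary classes.
The embedding approach does have two by-products that are not part of the theorem and that we do not recover: a superclass with a computable ERM, and the sample complexity of an ERM.
Our sample bound is polynomial, but larger.

\subsection{Related Work}

\paragraph{Computable Learnability.}
In the binary case, \citet{sterkenburg2022} derived a computable witness from the computable No-Free-Lunch lemma of \citet{agarwal2020}.
\citet{dellerose2023} proved the converse by combining an embedding with the fundamental theorem of statistical learning; see \citet{kattermann2025} for a recent account.
\citet{gourdeau2025} extended both arguments to finitely many labels.
From \citet{dellerose2023} and \citet{gourdeau2025} we keep the idea of treating the outputs of a witness as a decidable list of forbidden patterns.
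Our example for non-distinguishers is a finitely supported version of that of \citet{gourdeau2025}, which goes back to \citet{bendavid1995}.

\paragraph{Shattering and Covers.}
If a set stays shattered under two different labels for a new point, then the set together with that point is shattered.
This step is familiar from the inductive proof of the lemma of \citet{sauer1972}.
It has been used for prediction by \citet{hanneke2012}, \citet{alon2021}, \citet{goel2023} and \citet{hanneke2024}, who track the number or the probability of shattered sets.
These are the closest relatives of our Lemma~\ref{lem:blocks}, which instead grows a single shattered set, by one point per block; we have not seen this block argument elsewhere.
We pass from a correctly predicted block to low error by the standard union bound behind Occam's razor and sample compression \citep{blumer1987,littlestone1986}.
That the outputs of a learner cover the class goes back to \citet{benedek1991}.
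Building candidates from all labelings of one part of the sample, and selecting among them on the rest, is the reduction of \citet{hopkins2024}.

\section{Problem Set-up}

\paragraph{Notation.}
The domain is $\X=\N$, the label space $\Y=\{0,\dots,l\}$ is finite, and $[n]=\{1,\dots,n\}$.
A hypothesis class is any non-empty set $\cH\subseteq\Y^\X$.
For a tuple $X=(x_1,\dots,x_n)$ we write $h|_X=(h(x_1),\dots,h(x_n))$, and for a set $T\subseteq\X$ we write $h[T]=\{(x,h(x)):x\in T\}$.

\paragraph{Computable learnability.}
The risk of $f:\X\to\Y$ under a distribution $D$ on $\X\times\Y$ is $\R_D(f)=\Pr_{(x,y)\sim D}(f(x)\neq y)$.
A \emph{computable learner} is an algorithm $\A$ that halts on every finite sample $S$ and returns a total computable function $\A(S):\X\to\Y$, represented by a member of a fixed decidable set of programs.
It may be improper, i.e., $\A(S)$ need not lie in $\cH$.

\begin{definition}[Agnostic CPAC learnability \citep{agarwal2020}]
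A class $\cH$ is \emph{CPAC learnable} if there are a computable learner $\A$ and a function $m(\cdot,\cdot)$ such that, for all $\epsilon,\delta\in(0,1)$, all $m\geq m(\epsilon,\delta)$ and all distributions $D$ on $\X\times\Y$,
\[
\Pr_{S\sim D^m}\Big(\R_D(\A(S))\leq\inf_{h\in\cH}\R_D(h)+\epsilon\Big)\geq 1-\delta .
\]
\end{definition}

\paragraph{Computable dimensions.}
Let $\Psi$ be a family of functions from $\Y$ to $\{0,1,*\}$; it is finite because $\Y$ is.
A tuple $\bar\psi=(\psi_1,\dots,\psi_n)\in\Psi^n$ acts on $\Y^n$ by $\bar\psi(y_1,\dots,y_n)=(\psi_1(y_1),\dots,\psi_n(y_n))$.

\begin{definition}[Distinguisher \citep{bendavid1995}]
The family $\Psi$ is a \emph{distinguisher} if for all distinct $y,y'\in\Y$ some $\psi\in\Psi$ satisfies $\{\psi(y),\psi(y')\}=\{0,1\}$.
\end{definition}

\begin{definition}[Computable $\Psi$-dimension \citep{gourdeau2025}]
For $k\geq0$, a \emph{$k$-witness} of $\Psi$-dimension for $\cH$ is a function $w:\X^{k+1}\times\Psi^{k+1}\to\{0,1\}^{k+1}$ such that
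\[
w(X,\bar\psi)\neq\bar\psi(h|_X)\qquad\text{for all }X\in\X^{k+1},\ \bar\psi\in\Psi^{k+1},\ h\in\cH .
\]
We write $\cpsidim(\cH)$ for the least $k$ admitting a computable $k$-witness, or $\infty$ if there is none.
\end{definition}

We say that $\cpsidim$ \emph{qualitatively characterizes} CPAC learnability if the CPAC learnable classes are exactly the classes $\cH$ with $\cpsidim(\cH)<\infty$.

\paragraph{Concentration.}
The following is the only result that we use without proof.

\begin{fact}[\citealp{hoeffding1963}]\label{fact:hoeffding}
Let $Z$ be the average of $n$ independent $[0,1]$-valued random variables, and let $t>0$.
Each of the events $Z\geq\mathbb{E}Z+t$ and $Z\leq\mathbb{E}Z-t$ has probability at most $e^{-2nt^2}$.
\end{fact}

\section{Characterizing CPAC Learnability Directly from Witnesses}

In this section we show that finite computable $\Psi$-dimension is necessary for CPAC learnability for every family $\Psi$ (Section~\ref{sec:necessary}), and sufficient when $\Psi$ is a distinguisher (Section~\ref{sec:sufficient}).
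We deduce the meta-characterization in Section~\ref{sec:meta}.

\subsection{A Computable Witness as a Necessary Condition}
\label{sec:necessary}

\begin{theorem}\label{thm:necessary}
Let $\Psi$ be any family of functions from $\Y$ to $\{0,1,*\}$.
If $\cH$ is CPAC learnable, then $\cpsidim(\cH)<\infty$.
\end{theorem}

\begin{proof}
Let $\A$ be a computable learner for $\cH$.
Fix positive integers $m\geq m(1/4,1/2)$ and $n$ with $(n|\Y|)^m e^{-n/8}<1$.
We construct a computable $(n-1)$-witness.

Given $X=(x_1,\dots,x_n)$ and $\bar\psi\in\Psi^n$, list the strings $\bar\psi(\A(S)|_X)$ for all $S\in(\{x_1,\dots,x_n\}\times\Y)^m$.
There are at most $(n|\Y|)^m$ of them.
By Fact~\ref{fact:hoeffding}, a uniformly random $u\in\{0,1\}^n$ agrees with a fixed string in at least $3n/4$ positions with probability at most $e^{-n/8}$.
Hence some $u$ agrees with every listed string in fewer than $3n/4$ positions.
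Let $w(X,\bar\psi)$ be the first such $u$, found by exhaustive search.

Now let $h\in\cH$, and let $D$ be the distribution of $(x_i,h(x_i))$ for a uniform $i\in[n]$.
As $\R_D(h)=0$, some $S$ in the support of $D^m$ has $\R_D(\A(S))\leq1/4$.
So $\bar\psi(h|_X)$ agrees with the listed string $\bar\psi(\A(S)|_X)$ in at least $3n/4$ positions, and therefore $\bar\psi(h|_X)\neq w(X,\bar\psi)$.
\end{proof}

\subsection{A Computable Witness as a Sufficient Condition}
\label{sec:sufficient}

\begin{theorem}\label{thm:sufficient}
Let $\Psi$ be a distinguisher.
If $\cpsidim(\cH)<\infty$, then $\cH$ is CPAC learnable.
\end{theorem}

Fix a computable $k$-witness $w$ for $\cH$.
A \emph{forbidden pattern} is a set $\{(x_1,y_1),\dots,(x_{k+1},y_{k+1})\}$, with the $x_i$ distinct, such that $\bar\psi(y_1,\dots,y_{k+1})=w((x_1,\dots,x_{k+1}),\bar\psi)$ for some $\bar\psi\in\Psi^{k+1}$.
Call a finite set $P\subseteq\X\times\Y$ \emph{safe} if it contains no forbidden pattern.
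Safety is decidable and passes to subsets.
We stress that a safe set may give several labels to the same point.

\begin{observation}\label{obs:safe}
Safe sets have the following properties.
\begin{enumerate}
\item[(a)] The set $h[T]$ is safe for every $h\in\cH$ and every finite $T\subseteq\X$.
\item[(b)] If $P\cup\{(x,y)\}$ and $P\cup\{(x,y')\}$ are safe, then so is their union.
\item[(c)] A safe set gives more than one label to at most $k$ points.
\end{enumerate}
\end{observation}

\begin{proof}
Item (a) holds because $w$ is a witness, and (b) holds because a forbidden pattern uses the point $x$ at most once.
For (c), suppose that $P$ gives two labels to each of the distinct points in $X=(x_1,\dots,x_{k+1})$.
Choose $\psi_i\in\Psi$ mapping the two labels of $x_i$ onto $\{0,1\}$, and keep the label that $\psi_i$ maps to the $i$-th bit of $w(X,\bar\psi)$.
This gives a forbidden pattern inside $P$.
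\end{proof}

For finite sets $C,E\subseteq\X\times\Y$, to be thought of as correct and erroneous examples, define
\[
f_{C,E}(x)=
\begin{cases}
\min\{y:(x,y)\in C\} & \text{if $C$ gives a label to $x$,}\\
\min\{y: C\cup E\cup\{(x,y)\}\text{ is safe}\} & \text{otherwise,}
\end{cases}
\]
where $\min\emptyset=0$.
One fixed program computes $f_{C,E}(x)$ from $(C,E,x)$, so these predictors are total computable and the pairs $(C,E)$ are a decidable representation for them.

The next lemma is the core of the proof.
We hide one block of points at a time and try to predict its labels.
After a failure, we keep the mispredicted point with both of its labels and discard the rest of the block.

\begin{lemma}\label{lem:blocks}
Let $h\in\cH$, let $T_1,\dots,T_{k+1}\subseteq\X$ be finite, and write $T_{>j}=\bigcup_{i>j}T_i$.
For $j\in[k+1]$, let $\F_j$ consist of the predictors $f_{C,E}$ obtained by choosing $(x_i,y_i)\in T_i\times\Y$ for each $i<j$ and setting
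\begin{equation}\label{eq:CE}
C=h[\{x_i:i<j\}\cup T_{>j}],\qquad E=\{(x_i,y_i):i<j\}.
\end{equation}
Then, for some $j\in[k+1]$, some $f\in\F_j$ agrees with $h$ on all of $T_j$.
\end{lemma}

\begin{proof}
Suppose not.
For $j=1,\dots,k+1$ we choose distinct points $x_j\in T_j$ and labels $y_j\neq h(x_j)$ such that
\[
P_j=h[\{x_i:i\leq j\}\cup T_{>j}]\cup\{(x_i,y_i):i\leq j\}
\]
is safe.
Then $P_{k+1}$ contradicts Observation~\ref{obs:safe}(c).

The set $P_0=h[T_{>0}]$ is safe by (a).
Given the choices for $i<j$, define $C$ and $E$ by \eqref{eq:CE}.
By assumption, there is $x_j\in T_j$ with $y_j:=f_{C,E}(x_j)\neq h(x_j)$.
Since $f_{C,E}$ agrees with $h$ on the points labeled by $C$, the point $x_j$ is not one of them; in particular it differs from $x_1,\dots,x_{j-1}$.
The set $C\cup E\cup\{(x_j,h(x_j))\}$ is safe, being a subset of $P_{j-1}$.
So the minimum defining $f_{C,E}(x_j)$ is over a non-empty set, and $C\cup E\cup\{(x_j,y_j)\}$ is safe too.
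The union of these two sets is $P_j$, which is safe by (b).
\end{proof}

The point of the lemma is that $\F_j$ is small and does not depend on $T_j$.
We can now prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:sufficient}]
\underline{The learner.}
Given a sample $S$ of size $m$, let $b=\lfloor\sqrt m/(k+1)\rfloor$.
Split $S$ into $k+1$ consecutive blocks of $b$ examples each and a remainder $S'$, so that $|S'|\geq m-\sqrt m$.
Let $T_j\subseteq\X$ be the set of points in the $j$-th block, and let
\[
\F=\{f_{C,E}:C,E\subseteq(T_1\cup\dots\cup T_{k+1})\times\Y\},\qquad\text{so that}\quad|\F|\leq4^{|\Y|\sqrt m}.
\]
The learner $\A$ lists these pairs $(C,E)$ and outputs the first predictor with the fewest mistakes on $S'$.
This is a computable learner.
To analyze it, fix $D$, $\epsilon\in(0,1)$ and $h\in\cH$ with $\R_D(h)\leq\inf_{h'\in\cH}\R_D(h')+\epsilon$, and let $m>(k+1)^2$.

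\underline{$\F$ contains a good predictor.}
Call $f$ \emph{bad} if $\Pr_{(x,y)\sim D}(f(x)\neq h(x))>\epsilon$.
Condition on all blocks except the $j$-th.
This fixes $\F_j$, which has at most $(b|\Y|)^k$ members, and each bad member agrees with $h$ on $T_j$ with probability at most $(1-\epsilon)^b$.
Hence, except with probability at most
\begin{equation}\label{eq:first}
(k+1)(b|\Y|)^k(1-\epsilon)^b,
\end{equation}
there is no $j$ for which a bad member of $\F_j$ agrees with $h$ on $T_j$.
The predictor $f\in\F_j\subseteq\F$ given by Lemma~\ref{lem:blocks} is then not bad, so $\R_D(f)\leq\R_D(h)+\epsilon$.

\underline{The learner selects a good predictor.}
The sample $S'$ is independent of $\F$.
By Fact~\ref{fact:hoeffding}, except with probability at most
\begin{equation}\label{eq:second}
2\cdot4^{|\Y|\sqrt m}\,e^{-2\epsilon^2(m-\sqrt m)},
\end{equation}
the fraction of mistakes of each member of $\F$ on $S'$ is within $\epsilon$ of its risk.
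Outside both exceptional events,
\[
\R_D(\A(S))\leq\R_D(f)+2\epsilon\leq\inf_{h'\in\cH}\R_D(h')+4\epsilon .
\]
The bounds \eqref{eq:first} and \eqref{eq:second} do not depend on $D$ or $h$, and they tend to $0$ as $m\to\infty$.
As $\epsilon$ was arbitrary, $\A$ learns $\cH$.
\end{proof}

\subsection{The Meta-Characterization}
\label{sec:meta}

It remains to treat families that are not distinguishers.
Here Theorem~\ref{thm:necessary} supplies the lower bound.

\begin{proposition}\label{prop:not}
If $\Psi$ is not a distinguisher, then some class $\cH$ with $\cpsidim(\cH)=0$ is not CPAC learnable.
\end{proposition}

\begin{proof}
Take labels $y\neq y'$ such that $\{\psi(y),\psi(y')\}$ omits $0$ or $1$ for every $\psi\in\Psi$.
Let $\cH$ consist of the functions equal to $y'$ on a finite set and to $y$ elsewhere.
Mapping $(x,\psi)$ to the least omitted bit is a computable $0$-witness.
Now consider instead the family whose only member is the indicator function of $y'$.
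For this family, $\cH$ realizes every bit string on every tuple of distinct points, so it has no $k$-witness for any $k$.
By Theorem~\ref{thm:necessary}, $\cH$ is not CPAC learnable.
\end{proof}

Theorems~\ref{thm:necessary} and~\ref{thm:sufficient} give the ``if'' direction of the main theorem of \citet{gourdeau2025}, and Proposition~\ref{prop:not} gives the ``only if'' direction.

\begin{theorem}[\citealp{gourdeau2025}]\label{thm:main}
Let $\Y$ be finite and let $\Psi\subseteq\{0,1,*\}^\Y$.
The computable $\Psi$-dimension qualitatively characterizes agnostic CPAC learnability if and only if $\Psi$ is a distinguisher.
\end{theorem}

\begin{remark}
Theorems~\ref{thm:necessary} and~\ref{thm:sufficient} assume nothing about the representation of $\cH$, and the class in Proposition~\ref{prop:not} is computed by a decidable set of programs.
So Theorem~\ref{thm:main} also holds if only decidably, or only recursively enumerably, representable classes are admitted.
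Likewise, it does not matter whether witnesses must handle tuples with repeated points: the witnesses we construct do, and our learner queries $w$ only on distinct points.
\end{remark}

\section{Conclusion}

We proved the meta-characterization of multiclass CPAC learnability from the definitions and Hoeffding's inequality.
The characterizations by the computable Natarajan and graph dimensions for finite label spaces, and by the effective VC dimension for binary labels, are special cases.
In the construction of the learner, the distinguisher property is used once, in Observation~\ref{obs:safe}(c), and Lemma~\ref{lem:blocks} does the work previously shared by an embedding, a Sauer-type lemma and uniform convergence.

\end{document}
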